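# Density estimation from undirected k-nearest neighbor graphs on the line: the threshold is $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw $n$ points i.i.d. from a density $p$ on $[0,1]$ and observe only their unweighted, undirected $k$-nearest neighbor graph, either symmetric or mutual. We prove that for $k=o(n)$, all positive $C^1$ densities can be estimated consistently, up to a constant factor, if and only if $k/\sqrt n\to\infty$. The lower bound holds for all $n$ and $k$: if $\log p$ is $L$-Lipschitz with $L$ bounded, the law of the graph is within total variation distance $O(Lk/\sqrt n)$ of its law under the uniform density. This order is sharp for $k=o(n)$. For $n^{2/5}\log n\le k=o(\sqrt n)$, the directed graph distinguishes two densities that the undirected graph cannot.

## 1 Introduction

**The problem.** Von Luxburg and Alamgir (2013) asked whether a density can be estimated from the adjacency matrix of an unweighted $k$-nearest neighbor (kNN) graph. Their construction uses the directed graph, and on the line it requires $k\gg n^{2/3}(\log n)^{1/3}$. They ask for lower bounds for sparser graphs. They also sketch how to extend their method to undirected graphs, by first recovering the edge directions. We study the undirected problem on the line. How large does $k$ have to be, and is anything lost with the directions?

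**Why does the question matter?** Spectral clustering and label propagation are usually run on a symmetrized kNN graph. Information that disappears in the symmetrization is unavailable to every such algorithm.

Earlier work on density recovery relies on the directions. Hashimoto et al. (2015) use a random walk on the directed graph. On the line they need the same condition on $k$ as above, together with an equicontinuity hypothesis. Dagès et al. (2026) relate the asymmetry of neighborhoods to the gradient of $\log p$. The closest lower bound we know of is due to Arias-Castro et al. (2021, Theorem 2), who construct two deterministic configurations on the line with the same fixed-radius graph. We know of no published lower bound for estimating $p$ from the kNN graph of an i.i.d. sample.

**What makes it hard?** A kNN graph imposes about $n$ nearly tight linear inequalities on the points. If we smoothly transport a uniform sample to a sample from another density, the number of inequalities that break is of order $k^2$. So the obvious coupling is useless once $k\to\infty$. We have to deform the sample without changing a single edge, and the deformed sample must still look random. For the upper bound, the difficulty is that an undirected edge does not say which of its endpoints chose it.

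**Our results.** All results concern densities on $[0,1]$. The first two hold for both the symmetric and the mutual graph.

- If $\log p$ is $L$-Lipschitz and $L\le L_0$, the laws of the graph under $p$ and under the uniform density differ by at most $C(L_0)\,Lk/\sqrt n$ in total variation (Theorem 4). For $k=o(\sqrt n)$, no test can tell two such densities apart, even if one has a mode where the other has a valley.
- If $\sqrt n\ll k\ll n$, an explicit estimator is consistent for every positive $C^1$ density (Theorem 6). It also shows that the order $Lk/\sqrt n$ is sharp. For detecting a slope, the graph is thus worth about $k^2/n$ observations.
- For $n^{2/5}\log n\le k=o(\sqrt n)$, the directed graph distinguishes two densities that the undirected graph does not (Proposition 8). In this range the undirected problem cannot be reduced to the directed one.

## 2 Notation and assumptions

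**Sample.** Let $X_1,\dots,X_n$ be i.i.d. from a positive density $p$ on $[0,1]$. Write $x_1<\dots<x_n$ for the order statistics, and put $x_0=0$ and $x_{n+1}=1$. If $Q$ is the quantile function of $p$, we may write $x_i=Q(U_i)$ with $U_i=S_i/S_{n+1}$. Here $S_i$ is the $i$th partial sum of i.i.d. standard exponential variables. We assume $1\le k\le n-2$ and set
$$h=k+1,\qquad r=h/n,\qquad g_j=x_{j+1}-x_j,\qquad W_j=x_{j+h}-x_j,\qquad m_j=\tfrac12(x_j+x_{j+h}).$$
The *midpoints* $m_j$ increase with $j$. We put $m_j=-\infty$ for $j<1$ and $m_j=+\infty$ for $j>n-h$.

**Graphs.** Write $i\to l$ if $x_l$ is one of the $k$ nearest neighbors of $x_i$. Counting the points closer than $x_l$ shows that, for $i<l$,
$$i\to l\iff m_{l-h}<x_i,\qquad\qquad l\to i\iff x_l<m_i. \tag{1}$$
The *symmetric* graph joins $i$ and $l$ if at least one of the two arrows is present. The *mutual* graph joins them if both are. Define the non-decreasing functions
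$$T^+(i)=\max\{l\le n: m_{l-h}<x_i\},\qquad T^-(i)=\max\{l\le n:x_l<m_i\}.$$
The neighbors to the right of $i$ are $i+1,\dots,T(i)$, where $T=\max(T^+,T^-)$ in the symmetric graph and $T=\min(T^+,T^-)$ in the mutual graph.

We fix one of the two types and call the graph $G$. Let $P_p$ be its law and $P_1$ its law under the uniform density. The observed graph has vertices $X_1,\dots,X_n$, so it is an independent uniform relabeling of the ordered graph.

**Error.** An estimator assigns a number $\hat\ell_i$ to each vertex, using only $G$. Its error is
$$\mathrm{Err}=\inf_{a\in\mathbb R}\max_i|\hat\ell_i-\log p(X_i)-a|.$$
It is *consistent* for $p$ if $\mathrm{Err}\to0$ in probability.

**Conventions.** Positive constants $c,C$ do not depend on $n$ or $k$. For a matrix, $\|\cdot\|$ is the largest absolute row sum. The Jacobian of a vector field $Z$ is $\partial Z$.

## 3 Warmup: what the undirected graph forgets

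By (1), the directed graph changes only when the configuration crosses a *wall*, that is, a hyperplane $\{x_i=m_j\}$ with $j<i<j+h$. At such a crossing, $i$ exchanges its out-neighbor $j$ for $j+h$, or conversely. The undirected graph need not notice.

Call a point of this wall *hidden* if $h<i\le n-h$ and
$$W_j<\min(W_{i-h},W_i)\ \text{ (symmetric graph)},\qquad W_j>\max(W_{i-h},W_i)\ \text{ (mutual graph)}.$$

**Proposition 1 (Hidden walls)** *Crossing a wall at a hidden point that lies on no other wall does not change $G$.*

*Proof.* On the wall, $x_i-x_j=x_{j+h}-x_i=W_j/2$. So (1) says that $j\to i$ if and only if $W_j<W_{i-h}$, and that $j+h\to i$ if and only if $W_j<W_i$. In the symmetric case both arrows are present, so both edges exist on either side of the wall. In the mutual case both arrows are absent, so neither edge exists. ∎

Here is the intuition for what follows. The window lengths $W_j$ fluctuate by a relative amount $k^{-1/2}$. Near their local minima (or maxima, for the mutual graph), the walls are hidden. At such places we can stretch one side of the sample relative to the other by a factor $1+O(k^{-1/2})$. There are about $n/k$ of them, so the accumulated uncertainty about $\log p$ should be $\sqrt{n/k}\cdot k^{-1/2}=\sqrt n/k$. The next section proves this.

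## 4 The lower bound

We construct a velocity field that leaves $G$ unchanged and nearly agrees with the field transporting one density to another. Deforming a point process while respecting hard constraints is familiar from statistical mechanics (e.g., Richthammer, 2007). Our local field is defined by convex combinations, as in the graph embeddings of Tutte (1963) and Floater (1997).

### 4.1 Deforming one block without changing the graph

A *block* consists of consecutive points $y_0<\dots<y_K$, where $K=10h$. In this subsection $g_j$, $m_j$ and $W_j$ refer to the block. Let $D=y_K-y_0$, and define normalized positions
$$z_i=-400+800\,(y_i-y_0)/D.$$
For a *template* $z^*\in\mathbb R^{K+1}$ put $\mathrm{dev}=\sqrt h\max_i|z_i-z_i^*|$. Fix $\varepsilon=1/100$. Small gaps are measured by
$$\Xi=\frac D{h^2}\Big(\sum_j\frac1{g_j+g_{j+h}}+\sum_j\frac1{g_j+g_{j+1}}\Big).$$

**Proposition 2 (Local deformation)** *There is an absolute constant $C$, and for each $k$ and each graph type there is a template, such that $\mathrm{dev}\le\varepsilon/2$ has probability at least $1/C$ when the interior points are i.i.d. uniform. Moreover, for every block with $\mathrm{dev}\le2\varepsilon$ and every affine function $\alpha$, there is a vector $V=V[\alpha]\in\mathbb R^{K+1}$, continuous in $y$, with the following properties. Here $A=D^{-1}\max_{[y_0,y_K]}|\alpha|$.*

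1. *$V_i=0$ for $i\le h$, and $V_i=\alpha(y_i)$ for $i\ge K-h$. Each $V_i$ is a combination of the values $\alpha(y_l)$, with nonnegative weights that do not depend on $\alpha$ and sum to at most 1.*
2. *If $y_i=m_j$, then either $2V_i=V_j+V_{j+h}$ or this point of the wall is hidden.*
3. *$|V_{l+1}-V_l|\le CAKg_l$ for all $l$.*
4. *Almost everywhere $\partial V/\partial y=RH$, where $\|R\|,\|R^{-1}\|\le C$. The absolute row sums $\nu_i$ of $H$ satisfy $\nu_i\le CAK$ and $\sum_i\nu_i^2\le CA^2h(1+\Xi)^{1/2}$.*

*Proof.* Let $k_0$ be a large absolute constant.

For $k<k_0$, take a strictly increasing template from $-400$ to $400$ with $z^*_{5h+1}-z^*_{5h}=700$, and set $V_i=\alpha(y_i)\mathbf 1\{i>5h\}$. A window that straddles the large gap has its midpoint strictly inside that gap. So the three points of any wall lie on the same side, which gives (2). The other claims are immediate, with $R=I$ and constants depending on $k_0$.

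From now on $k\ge k_0$. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly over blocks with $\mathrm{dev}\le2\varepsilon$.

*Step 1: the template.* Put $\sigma_i=80(i-5h)/h$ and
$$z_i^*=\sigma_i+h^{-1/2}f(\sigma_i),\qquad f(\sigma)=\pm\sin(2\pi\sigma/100).$$
Use the upper sign for the symmetric graph and the lower sign for the mutual graph. The uniform quantile process converges to a Brownian bridge (Shorack and Wellner, 1986). The support of the bridge contains every continuous function that vanishes at both ends, and $f(\pm400)=0$. This proves the probability bound.

Measure lengths in normalized coordinates. Every gap is at most $5\varepsilon h^{-1/2}$. With $\rho(z)=f(z+40)-f(z-40)$, a window whose midpoint is at $z+o(1)$ has length
$$80+h^{-1/2}(\rho(z)+\text{error}),\qquad |\text{error}|\le5\varepsilon. \tag{2}$$
A direct calculation gives
$$\rho(z+40)-\rho(z)=\mp\sqrt5\,\sin\big(2\pi(z+20)/100\big), \tag{3}$$
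and $\rho$ is even. Suppose $z$ is within $16$ of $\pm50$ or $\pm150$. Then both differences $\rho(z\pm40)-\rho(z)$ exceed $0.4$ in the symmetric case, and both are below $-0.4$ in the mutual case. By (2), every wall point with $z_i$ in this range is hidden.

*Step 2: definition of $V$.* Let
$$\mathcal C=(-\infty,-135]\cup[-65,-35]\cup[35,65]\cup[135,\infty).$$
Put $\kappa(z)=(1-\mathrm{dist}(z,\mathcal C))_+$ and $\kappa^+(z)=\kappa(z)\mathbf 1\{z>0\}$. We also regard $\kappa$ and $\kappa^+$ as functions of $y$. Let $M$ be the piecewise linear function with $M(m_j)=(V_j+V_{j+h})/2$. We require
$$V_i=\Phi(y_i),\qquad \Phi=(1-\kappa)M+\kappa^+\alpha. \tag{4}$$
This is a linear system $V=\Pi V+(\kappa^+\alpha)(y)$, where $\Pi$ is the transition matrix of the following killed walk. At $i$ the walk is killed with probability $\kappa(z_i)$. Otherwise, if $m_j\le y_i<m_{j+1}$, it moves with probability $1/2$ to a *left target* $j$ or $j+1$, and with probability $1/2$ to a *right target* $j+h$ or $j+h+1$. Within each pair it uses the interpolation weights.

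Each step changes the position by $\pm40+o(1)$. Among five positions spaced $40$ apart, one is within $10$ of $50+100\mathbb Z$. Hence the walk cannot survive five consecutive steps to the right, and $\|\Pi^5\|\le1-2^{-5}$. So $R=(I-\Pi)^{-1}$ exists, with $\|R\|\le160$ and $\|R^{-1}\|\le2$.

The solution $V$ is continuous in $y$, because $\Pi$ is. Also, $V_i$ is the expected value of $\alpha\mathbf 1\{z>0\}$ at the point where the walk from $i$ is killed. This proves the second half of (1), and it gives $|V_i|\le AD$.

*Step 3: the walk cannot cross the block.* Choose an index $a$ with $z_a=-124+o(1)$ in the symmetric case and $z_a=-117+o(1)$ in the mutual case. In both cases (3) gives $\rho(z_a+40)-\rho(z_a)>0.4$. Let $m_j\le y_a<m_{j+1}$, and let $a'=j+h+1$ be the largest target of $a$. By (2) and the bound on the gaps,
$$W_a-W_{j+1}>2(m_{j+1}-y_a).$$
Therefore
$$y_{a'}=m_{j+1}+W_{j+1}/2<y_a+W_a/2=m_a.$$
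It follows that the left targets of every $i\le a'$ are at most $a$. Consider the three sets
$$\{i\le a\},\qquad\{i\le a':z_i\ge-96\},\qquad\{i:-65\le z_i\le-35\}.$$
A walk that survives at a point of the first set has $z_i>-135$, so its right targets lie in the second set. The right targets of the second set have positions in $[-57,-36]$, so they lie in the third. Left targets of the first two sets lie in the first, and the third set kills the walk.

So a walk started in the first set dies at a negative position. Thus $V_i=0$ whenever $z_i\le-125$.

Interpolation reproduces affine functions. Hence $\alpha(y_i)-V_i$ solves (4) with $\kappa-\kappa^+$ in place of $\kappa^+$. The template is symmetric under reflection, so the same argument gives $V_i=\alpha(y_i)$ whenever $z_i\ge125$. This proves (1).

For (2), let $y_i=m_j$. If $|z_i|\ge166$, then $V$ is given by a single affine function at all three points. If $\kappa(z_i)=0$, the required equation is (4). In the remaining case the point is hidden by Step 1.

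*Step 4: slopes.* Put $\beta_l=(V_{l+1}-V_l)/g_l$ and $\mu_j=m_{j+1}-m_j=(g_j+g_{j+h})/2$. On $(m_j,m_{j+1})$ the function $M$ has slope
$$M_j'=\frac{g_j\beta_j+g_{j+h}\beta_{j+h}}{g_j+g_{j+h}}.$$
By (4), $|\Phi'|\le(1-\kappa)|M'|+CA$. Fix $u\ge0$ and let $e_l=g_l(|\beta_l|-u)_+$. Then
$$e_l\le\int_{y_l}^{y_{l+1}}(1-\kappa)(|M'|-u)_+\,dy+CAg_l\mathbf 1\{|\beta_l|>u\}.$$
By convexity, $\mu_j(|M_j'|-u)_+\le(e_j+e_{j+h})/2$. So the integral is at most $(\tilde\Pi e)_l$, where $\tilde\Pi$ acts as follows. It spreads half the mass of gap $j$ uniformly over $(m_j,m_{j+1})$ and half over $(m_{j-h},m_{j-h+1})$. It discards a half whose interval does not exist, and then multiplies by $1-\kappa$.

This mass also moves by $\pm40+o(1)$ in each step. As in Step 2, the column sums of $\tilde\Pi^5$ are at most $1-2^{-5}$. Iterating the inequality for $e$ gives
$$\sum_lg_l(|\beta_l|-u)_+\le CA\sum_lg_l\mathbf 1\{|\beta_l|>u\}\qquad\text{for all }u\ge0. \tag{5}$$
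If $u<\max_l|\beta_l|$, then (5) forces some $|\beta_l|$ into $(u,u+CA]$. Hence $\max_l|\beta_l|\le CAK$, which is (3) of the proposition.

Next multiply (5) by $12u^2$ and integrate over $u$. This gives $\sum g_l\beta_l^4\le CA\sum g_l|\beta_l|^3$. By convexity and Hölder's inequality,
$$\sum_j\mu_j(M_j')^4\le\sum_lg_l\beta_l^4\le CA^4D. \tag{6}$$

*Step 5: the Jacobian.* Let $s_i=M'(y_i)$ if $\kappa(z_i)<1$, and $s_i=0$ otherwise. Off the walls, differentiating the interpolation weights in (4) gives
$$((I-\Pi)\,dV)_i=s_i\big((1-\kappa(z_i))\,dy_i-(\Pi\,dy)_i\big)+O(A\|dy\|_\infty).$$
The last term comes from differentiating $\kappa$, $\kappa^+$ and $\alpha$. So $\partial V/\partial y=RH$ with $\nu_i\le2|s_i|+CA\le CAK$.

Let $N_j$ be the number of points in $(m_j,m_{j+1})$. By Cauchy–Schwarz and (6),
$$\sum_is_i^2\le\sum_jN_j(M'_j)^2\le CA^2\Big(D\sum_jN_j^2/\mu_j\Big)^{1/2}.$$
If $N_j\le2$, then $N_j^2/\mu_j\le4/\mu_j$. If $N_j\ge3$, the $N_j-2$ intervals $[y_i,y_{i+2}]$ inside $(m_j,m_{j+1})$ have total length at most $2\mu_j$. The sum of their reciprocal lengths is then at least $N_j^2/(18\mu_j)$. Therefore $D\sum_jN_j^2/\mu_j\le Ch^2\,\Xi$, which completes (4) of the proposition. ∎

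### 4.2 The statistical cost of a deformation

Consider Lipschitz vector fields $Z$ on the simplex $\{0\le x_1\le\dots\le x_n\le1\}$, and put $Z_0=Z_{n+1}=0$. Call $Z$ *admissible* if $Z_i=Z_{i+1}$ whenever $x_i=x_{i+1}$, for $0\le i\le n$. For a smooth positive density $p$ define
$$\delta Z=\sum_i\big(\partial_iZ_i+Z_i\,(\log p)'(x_i)\big).$$
Part (a) below is a form of the classical Bochner identity.

**Proposition 3 (Integration by parts)** *Let $Z$ be admissible.*

*(a) $\ \mathbb E(\delta Z)^2=\mathbb E\,\mathrm{tr}\big((\partial Z)^2\big)-\mathbb E\sum_i(\log p)''(x_i)Z_i^2$.*

*(b) If $2Z_i=Z_j+Z_{j+h}$ at every non-hidden point of every wall $\{x_i=m_j\}$, then $\mathbb E[F\,\delta Z]=0$ for every function $F$ of the ordered graph.*

*Proof.* (a) Extend $Z$ to $[0,1]^n$ by permuting coordinates. By admissibility, the extension is Lipschitz and its normal component vanishes on the faces of the cube.

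Suppose first that it is smooth. Then $\mathbb E(\delta Z)^2=-\mathbb E[Z\cdot\nabla\delta Z]$. The field $(\partial Z)Z$ is also tangent to the faces, so $\mathbb E\,\delta((\partial Z)Z)=0$. Now use
$$\delta((\partial Z)Z)=\mathrm{tr}\big((\partial Z)^2\big)+Z\cdot\nabla\delta Z-\sum_i(\log p)''(x_i)Z_i^2.$$
In general, reflect $Z$ across the faces, with the normal component odd and the others even, and mollify with a radial kernel. This preserves tangency, and the derivatives converge boundedly almost everywhere.

(b) The walls cut the simplex into polytopes on which $F$ is constant. Apply the divergence theorem to each of them. There is no flux through the boundary of the simplex or through non-hidden wall points. At almost every hidden point, $F$ has the same value on both sides by Proposition 1, so the two fluxes cancel. ∎

### 4.3 Chaining the blocks to obtain the lower bound

**Theorem 4 (Lower bound)** *For every $L_0$ there is a constant $C$ with the following property. For all $n$ and $k$, both graph types, and every density $p$ on $[0,1]$ whose logarithm is $L$-Lipschitz with $L\le L_0$,*
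$$\mathrm{TV}(P_p,P_1)\le C\,\frac{Lk}{\sqrt n}.$$
*The bound remains true if the left-to-right order of the vertices is revealed.*

*Proof.* We work with the ordered graph, and constants may depend on $L_0$. By the Hellinger bound for product measures, two samples whose log-densities differ by at most $\eta$ have total variation distance at most $C\eta\sqrt n$. This settles the case $n<K$. We may also assume that $Lk/\sqrt n$ is below a small constant.

Mollifying $\log p$ at scale $r$ and renormalizing changes it by $O(Lr)$, at a cost of $O(Lr\sqrt n)$. So assume that $p$ is smooth and $|(\log p)''|\le CL/r$.

*Step 1: a path of densities.* For $0\le t\le1$, let $p_t$ be the density with quantile function $Q_t=(1-t)\,\mathrm{id}+tQ$. Put $v=(Q-\mathrm{id})\circ Q_t^{-1}$. Then
$$v(0)=v(1)=0,\qquad|v''|\le CL,\qquad e^{-L_0}\le Q_t'\le e^{L_0},\qquad|Q_t''|\le CL,\qquad|(\log p_t)''|\le C/r.$$
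Since $\partial_tp_t=-(p_tv)'$, every function $F$ of the graph satisfies
$$\frac{d}{dt}\mathbb E_tF=-\mathbb E_t[F\,\delta\mathbf v],\qquad\mathbf v=(v(x_i))_{i=1}^n. \tag{7}$$
We now fix $t$, and take $\mathbb E$ and $\delta$ with respect to $p_t$.

*Step 2: a field that preserves the graph.* For $b\le B=\lfloor n/K\rfloor$, block $b$ consists of $x_{(b-1)K},\dots,x_{bK}$. Define
$$w_b=\min\{1,(2-\mathrm{dev}_b/\varepsilon)_+\}\cdot\min\{1,(e^{L_0}D_b/r-1)_+\}.$$
Where $w_b>0$ we have $D_b\ge cr$ and $\|\nabla w_b\|_1\le C\sqrt h/D_b$. The remaining points, up to $x_{n+1}$, form a final block $B+1$, for which we set $w_{B+1}=\Xi_{B+1}=0$.

Let $\tau_b$ be the tangent line to $v$ at the left end of block $b$. Put $\alpha_0=\tau_1$ and $\alpha_b=(1-w_b)\alpha_{b-1}+w_b\tau_b$. For $x_i$ in block $b$, set
$$Y_i=\alpha_{b-1}(x_i)+w_b\,V_i^{(b)}[\tau_b-\alpha_{b-1}],$$
where $V^{(b)}$ is given by Proposition 2 and the second term is zero if $w_b=0$.

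By Proposition 2(1), $Y_i=\alpha_b(x_i)$ within $h$ indices of the junction between blocks $b$ and $b+1$. Together with Proposition 2(2), this shows that $2Y_i=Y_j+Y_{j+h}$ at every non-hidden wall point. Finally put
$$Z_i=v(x_i)-Y_i,\qquad\lambda=Z_{n+1},\qquad\tilde Z_i=Z_i-\lambda x_i.$$
Then $\tilde Z_0=\tilde Z_{n+1}=0$. For fixed $n$, the field $\tilde Z$ is continuous and has bounded derivatives, by Proposition 2(4) and the cutoff on $D_b$. By Proposition 2(3) it is admissible.

The field $\mathbf v-\tilde Z=Y+\lambda x$ satisfies the hypothesis of Proposition 3(b). So (7) gives
$$\Big|\frac d{dt}\mathbb E_tF\Big|\le\big(\mathbb E(\delta\tilde Z)^2\big)^{1/2}\qquad\text{for }0\le F\le1. \tag{8}$$

*Step 3: usable blocks are frequent.* Call a block *good* if its weight equals 1 in a neighborhood of $x$. Let $b'$ be the last good block before $b$, and let $b'=1$ if there is none. Let $I_b$ be the interval covered by blocks $b',\dots,b$, and put
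$$\Theta_b=(b-b'+1)(1+|I_b|/r).$$
We claim that $\mathbb E\,\Theta_b^8\le C$ and $\mathbb E\,\Xi_b\le C$.

Use the representation $x_i=Q_t(S_i/S_{n+1})$. Call a block *lucky* if its $K$ exponentials have sum in $[K/2,2K]$ and their partial sums have $\mathrm{dev}\le\varepsilon/2$. Blocks are lucky independently, each with probability at least $c$.

Suppose that $n/2\le S_{n+1}\le2n$. A lucky block then has $D_b>2e^{-L_0}r$. Moreover, $Q_t$ changes its normalized positions by $O(Lr)$. This is less than $\varepsilon/(2\sqrt h)$, because $Lk/\sqrt n$ is small. So lucky blocks are good. On this event, $b-b'$ is dominated by a geometric variable, and $|I_b|/r$ is at most $C/h$ times the sum of the exponentials in the corresponding blocks. The complementary event has probability at most $Ce^{-cn}$, and $\Theta_b\le Cn^2$ always. This proves the first claim.

For uniform points, the sum of two gaps divided by $D$ has the $\mathrm{Beta}(2,K-2)$ distribution, whose reciprocal has mean $K-1$. Since $Q_t$ changes gaps by bounded factors, the second claim follows.

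Consequently
$$\Omega_b:=Lr\sqrt h\,\Theta_b^2(1+\Xi_b)^{1/4}\qquad\text{satisfies}\qquad\sum_b\mathbb E\,\Omega_b^2\le CL^2nr^2. \tag{9}$$

*Step 4: pointwise bounds.* Near $x$, the function $\alpha_{b-1}$ is a convex combination of tangents to $v$ at points of $I_b$. On $I_b$, each such tangent differs from $v$ by at most $CL|I_b|^2$ in value and $CL|I_b|$ in slope. Let $A_b$ be the quantity $A$ of Proposition 2 for the function $\tau_b-\alpha_{b-1}$. Then on block $b$,
$$|Z_i|\le CLr^2\Theta_b^2,\qquad|v'-\alpha_{b-1}'|\le CLr\Theta_b,\qquad A_b\le CLr\Theta_b^2\ \text{ if }w_b>0. \tag{10}$$

Let $J=(\partial Z_i/\partial x_l)_{1\le i,l\le n}$. Assign each junction point to the block on its left. Then $J$ is block lower triangular, because $\tau_b$ and $\alpha_{b-1}$ depend only on earlier blocks. The $b$th diagonal block of $J-\lambda I$ is
$$J_b=\Delta-w_bRH-V(\nabla w_b)^{\mathsf T},$$
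where $\Delta$ is diagonal with entries of size at most $CLr\Theta_b+|\lambda|$. Here we have restored the index $0$ of the block, with $\Delta_{00}=0$. Its row vanishes, so this does not change $\mathrm{tr}(J_b^2)$.

Conjugating by $R$ gives $R^{-1}J_bR=H'-u_1u_2^{\mathsf T}$, where
$$H'=R^{-1}\Delta R-w_bHR,\qquad u_1=R^{-1}V,\qquad u_2=R^{\mathsf T}\nabla w_b.$$
The absolute row sums $\nu_i'$ of $H'$ are at most $C(\nu_i+Lr\Theta_b+|\lambda|)$. Also $\|u_1\|_\infty\|u_2\|_1\le CA_b\sqrt h$. The trace of the square of a matrix is at most the sum of its squared entries in absolute value. So Proposition 2(4) and (10) give
$$|\mathrm{tr}(J_b^2)|\le\sum_i\nu_i'^2+2\max_i\nu_i'\,\|u_1\|_\infty\|u_2\|_1+\|u_1\|_\infty^2\|u_2\|_1^2\le C(\Omega_b^2+h\lambda^2). \tag{11}$$
If $w_b$ vanishes near $x$, only $\Delta$ is present and (11) still holds.

We also need the full gradient of $Z_i$ for $i$ in block $b$. For fixed $y\in I_b$ and $b'\le j\le b$, we have $\|\nabla\tau_j(y)\|_1\le CL|I_b|$. Furthermore
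$$\nabla\alpha_j(y)=(1-w_j)\nabla\alpha_{j-1}(y)+w_j\nabla\tau_j(y)+(\tau_j-\alpha_{j-1})(y)\,\nabla w_j.$$
Iterating from $b'$ gives
$$\|\nabla\alpha_{b-1}(y)\|_1\le C(b-b'+1)\big(L|I_b|+L|I_b|^2\sqrt h/r\big)\le C\Omega_b.$$
By Proposition 2(1), these dependencies contribute at most $C\Omega_b$ to $\|\nabla Z_i\|_1$. With $\tau_b$ and $\alpha_{b-1}$ held fixed, the contribution is at most $C(Lr\Theta_b+\max_l\nu_l+A_b\sqrt h)\le C\Omega_b$. Hence
$$\|J\|+\|\nabla\lambda\|_1\le C\max_b\Omega_b. \tag{12}$$

*Step 5: conclusion.* We have $\partial\tilde Z=J-\lambda I-x(\nabla\lambda)^{\mathsf T}$, and so
$$\mathrm{tr}\big((\partial\tilde Z)^2\big)=\sum_b\mathrm{tr}(J_b^2)-2(\nabla\lambda)^{\mathsf T}(J-\lambda I)x+(\nabla\lambda\cdot x)^2.$$
By (10), $n\lambda^2\le C\Omega_{B+1}^2$. Using (11), (12) and $\|x\|_\infty\le1$, the trace is at most $C\sum_b\Omega_b^2$.

By (10) and Step 3, the second term in Proposition 3(a) is at most $(C/r)\,nL^2r^4$. Together with (9), this yields $\mathbb E(\delta\tilde Z)^2\le CL^2nr^2$. Integrating (8) over $t$ gives $\mathrm{TV}(P_p,P_1)\le CLr\sqrt n\le 2CLk/\sqrt n$. ∎

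## 5 A matching estimator

The number of right neighbors of a vertex is governed either by its own choices ($T=T^+$) or by the choices of others ($T=T^-$). A positive slope of $p$ increases $T^+$ and decreases $T^-$, so we need to know which case we are in. The fine structure of $T$ tells us. Asymptotically, a fraction $25/81$ of the increments of $T^+$ equal one, while for $T^-$ the fraction is $24/81$.

### 5.1 Estimating the slope on one block

In this section a block consists of consecutive sample points $y_0<\dots<y_{3h}$, and indices are local. Let $q=\lfloor h^{2/3}\rfloor$. For $h\le i\le h+q$, the values $T^\pm(i)$ depend only on the block, and they are invariant under increasing affine maps. Define
$$\chi=\begin{cases}+1&\text{if }\ \#\{h\le i<h+q:\ T(i+1)-T(i)=1\}>\frac{49}{162}\,q,\\-1&\text{otherwise,}\end{cases}$$
$$F_0=\chi\cdot\big(T(h)-\tfrac32h\big).$$
Let $\bar F_0$ be the same statistic for the reflected block, and put $F=(F_0-\bar F_0)/2$. It can be computed from the ordered graph.

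**Proposition 5 (Slope estimate)** *Let $h\to\infty$ and $0<\tau=\tau_h\to0$. Let $\phi=\phi_h\in C^1[0,1]$ and $\theta=\phi(1)-\phi(0)$. Assume $\|\phi'\|_\infty\le\tau$ and $\|\phi'-\theta\|_\infty=o(\tau)$. Suppose that the interior points of the block, rescaled to $[0,1]$, are i.i.d. with density proportional to $e^\phi$. Then, for both graph types,*
$$\mathbb EF^2\le C(h+h^2\tau^2),\qquad\mathbb EF=h\theta/24+o(h\tau).$$

*Proof.* Rescale the block to $[0,3h]$ and write $y_l=3hQ(U_l)=l+\zeta_l$. Here $Q$ is the quantile function on the block, so $Q'=1+O(\tau)$ and $Q''=-\theta+o(\tau)$. Put $\Lambda=\sqrt h+h\tau$ and $\zeta^0_l=3hU_l-l$. Then
$$\zeta_l=\zeta_l^0+3h\,(Q-\mathrm{id})(l/3h)+O\big(\tau\max_j|\zeta_j^0|\big). \tag{13}$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb E\max_l|\zeta_l|^4\le C\Lambda^4$. By convergence to the Brownian bridge, $\zeta$ oscillates by $o_P(\Lambda)$ over distances $o(h)$. See Shorack and Wellner (1986) for both facts.

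*Step 1: linearization.* The definitions give $|T^\pm(i)-i-h/2|\le2\max_l|\zeta_l|+2$. Hence $\mathbb EF_0^4\le C\Lambda^4$, and likewise for $\bar F_0$. This proves the second moment bound. Inserting the same estimate into (1) gives, uniformly for $h\le i\le h+q$,
$$T^+(i)-i-\tfrac h2=A_1+o_P(\Lambda),\qquad T^-(i)-i-\tfrac h2=-A_2+o_P(\Lambda). \tag{14}$$
Here, with indices rounded down,
$$A_1=\zeta_h-\tfrac12(\zeta_{h/2}+\zeta_{3h/2}),\qquad A_2=\zeta_{3h/2}-\tfrac12(\zeta_h+\zeta_{2h}).$$
By (13), $A_j=h\theta/24+\sqrt h\,\xi_j+o_P(\Lambda)$. The pair $(\xi_1,\xi_2)$ converges in law to a centered Gaussian vector $(\xi_1^*,\xi_2^*)$ with variances $1/4$ and covariance $-1/8$.

*Step 2: the two frequencies.* Let $N_j$ be the number of points in $(m_j,m_{j+1})$. Fix a deterministic $j_0\le h$. Condition on the points $y_l$ with $l\le j_0+q$ or $l\ge j_0+h$. This fixes $m_{j_0},\dots,m_{j_0+q}$.

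The other $h-q-1$ points are i.i.d. on an interval of length $h(1+o_P(1))$, with a density that is constant up to a factor $1+O(\tau)$. With probability tending to one, this interval contains $[m_{j_0},m_{j_0+q}]$, which has mass $o_P(1)$.

We use the bound $\mathrm{TV}(\mathrm{Bin}(m,\pi),\mathrm{Poi}(m\pi))\le\pi$ (Barbour and Hall, 1984). It shows that the counts $N_j$, $j_0\le j<j_0+q$, are conditionally within $o_P(1)$ in total variation of independent Poisson variables. Their means are $(1+o_P(1))\,\bar\mu_j$, uniformly in $j$, where the $\bar\mu_j$ are i.i.d. averages of two standard exponentials. Now
$$\mathbb E\,\bar\mu e^{-\bar\mu}=8/27,\qquad\mathbb E(1-e^{-\bar\mu})=5/9.$$
Both integrands are bounded and uniformly continuous in $\log\bar\mu$. By the weak law of large numbers, the frequency of $\{N_j=1\}$ in this range tends to $24/81$. The frequency of $\{N_{j-1}\ge1,\ N_j\ge1\}$ tends to $25/81$.

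Since $T^-(i+1)-T^-(i)=N_i$, the first limit is the frequency of unit increments of $T^-$.

The increment $T^+(i+1)-T^+(i)$ is the number of midpoints in $(y_i,y_{i+1})$. So unit increments of $T^+$ correspond to those $j$ with $m_j\in(y_h,y_{h+q})$, $N_{j-1}\ge1$ and $N_j\ge1$. Uniformly in $l$, the point $y_l$ is within $O_P(\sqrt h)$ of a deterministic sequence with increments $1+O(\tau)$. Hence $\{j:m_j\in(y_h,y_{h+q})\}$ differs from a deterministic interval of $q$ integers in only $o_P(q)$ elements. The frequency for $T^+$ therefore tends to $25/81$.

*Step 3: the mean, up to $o(\Lambda)$.* Pass to a subsequence along which $\sqrt h/\Lambda\to a_1$ and $h\theta/(24\Lambda)\to a_0$. If $a_0=a_1=0$, then (14) gives $F_0/\Lambda\to0$ in probability.

Otherwise $(A_1+A_2)/\Lambda$ has a limit in law that is almost surely nonzero. By (14), with probability tending to one, $T$ equals either $T^+$ or $T^-$ on all of $[h,h+q]$, according to the sign of $A_1+A_2$. By Step 2, $\chi$ identifies the case. Thus $F_0=A_1+o_P(\Lambda)$ when $T=T^+$, and $F_0=A_2+o_P(\Lambda)$ when $T=T^-$. So $F_0/\Lambda$ converges in law to
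$$a_0+\tfrac{a_1}2(\xi_1^*+\xi_2^*)\pm\tfrac{a_1}2(\xi_1^*-\xi_2^*)\,\mathrm{sign}\big(2a_0+a_1(\xi_1^*+\xi_2^*)\big),$$
where the sign $\pm$ depends on the graph type. The variable $\xi_1^*-\xi_2^*$ is centered and independent of $\xi_1^*+\xi_2^*$, so this limit has mean $a_0$.

Uniform integrability gives $\mathbb EF_0=h\theta/24+o(\Lambda)$. Reflection changes the sign of $\theta$, and hence
$$\mathbb EF=h\theta/24+o(\sqrt h+h\tau). \tag{15}$$

*Step 4: small slopes.* If $\sqrt h\,\tau$ is bounded below, (15) suffices. By passing to subsequences, it remains to treat $\sqrt h\,\tau\to0$.

Let $\omega(t)$ be the mean of $F$ when $\phi$ is replaced by $t\phi$. Since $F$ changes sign under reflection, $\omega(0)=0$. Fix $\eta\in(0,1)$ and put $t_0=\eta/(\sqrt h\,\tau)$, which eventually exceeds 1.

Let $\Sigma$ be the sum of $\phi$ over the rescaled interior points. Differentiating the exponential family gives, for $0\le t\le t_0$,
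$$|\omega''(t)|=\big|\mathbb E_t\big[F\big((\Sigma-\mathbb E_t\Sigma)^2-\mathrm{Var}_t\Sigma\big)\big]\big|\le C\sqrt h\cdot h\tau^2.$$
Hence $|\omega(1)-\omega(t_0)/t_0|\le C\eta h\tau$. Applying (15) to $t_0\phi$ gives $\omega(t_0)/t_0=h\theta/24+o(h\tau)$. Since $\eta$ is arbitrary, the proof is complete. ∎

### 5.2 Summing the slopes to obtain the density

We first recover the order of the vertices. Call an ordering *straight* if every closed neighborhood is an interval. Call two vertices *twins* if they have the same closed neighborhood. In a connected graph, a straight ordering, if one exists, is unique up to reversal and permutations of twins, and it can be found in linear time (Roberts, 1969; Deng et al., 1996). The true order is straight, because $T$ is non-decreasing.

The estimator is as follows. If $G$ is disconnected, it outputs zero. Otherwise it computes a straight ordering and cuts it into consecutive blocks of $3h$ gaps. With $F_b$ the statistic $F$ of block $b$, it sets
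$$\hat\ell_i=\frac{24}h\sum_{\text{blocks }b\text{ ending at or before }i}F_b .$$

**Theorem 6 (Density estimate)** *Let $k/\sqrt n\to\infty$ and $k/n\to0$. Fix $\psi\in C^1[0,1]$, and let $p_n\propto\exp(L_n\psi)$ with $0<L_n\le1$. For both graph types,*
$$\mathrm{Err}=O_P(\sqrt n/k)+o_P(L_n).$$
*In particular, the estimator is consistent for every positive $C^1$ density on $[0,1]$.*

*Proof.* With probability tending to one, all gaps are $O(\log n/n)$ and all runs of $k$ gaps have length between $cr$ and $Cr$. Then (1) shows that consecutive points are joined in both directions, so $G$ is connected. All edges and blocks have length $O(r)$.

Permuting twins does not change the ordered adjacency matrix, and it moves vertices by $O(r)$. Reversing the order amounts to reflecting $p_n$. The computed order is one of these two, so it suffices to analyze the true order.

Condition on the block endpoints $a_0<a_1<\cdots$, and assume that the blocks have length $O(r)$. The $F_b$ are then independent. Since $\psi'$ is uniformly continuous, Proposition 5 applies with $\tau=CL_nr$. Applying it to the worst case for each $n$, we get, uniformly in $b$ and in the endpoints,
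$$\frac{24}h\,\mathbb EF_b=\log p_n(a_b)-\log p_n(a_{b-1})+o(L_nr),\qquad\mathrm{Var}\Big(\frac{24}hF_b\Big)\le C\Big(\frac1h+L_n^2r^2\Big).$$
There are at most $1/r$ blocks, so the total bias is $o(L_n)$. By Kolmogorov's inequality, all centered partial sums are $O_P(\sqrt n/k+L_n\sqrt r)$. Finally, $\log p_n$ varies by $O(L_nr)$ within each block and over the leftover points. ∎

**Corollary 7 (Sharp threshold)** *Let $k=o(n)$ and fix a graph type.*

*(a) Some estimator is consistent for all positive $C^1$ densities on $[0,1]$ if and only if $k/\sqrt n\to\infty$.*

*(b) Let $p_n\propto e^{L_nx}$ with $0<L_n\le1$. Then $\mathrm{TV}(P_{p_n},P_1)$ tends to $0$ if $L_nk/\sqrt n\to0$, and to $1$ if $L_nk/\sqrt n\to\infty$.*

*Proof.* Suppose an estimator has $\mathrm{Err}=o_P(L_n)$ under both $p_n$ and the uniform density. Then the test $\max_i\hat\ell_i-\min_i\hat\ell_i>L_n/2$ has vanishing error probabilities. With Theorems 4 and 6, this proves (b).

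Sufficiency in (a) is Theorem 6. Conversely, suppose $k/\sqrt n$ is bounded along a subsequence. Choose a fixed $L>0$ so small that Theorem 4 gives $\mathrm{TV}\le1/2$ for $p\propto e^{Lx}$ along it. The test above cannot have vanishing errors, so no estimator is consistent for both $p$ and the uniform density. ∎

## 6 Extension: the directions cannot be restored

We now show that Theorem 4 is false for the directed graph. We use the statistic from the one-dimensional warmup of von Luxburg and Alamgir (2013), summed over all points. The exponent $2/5$ suffices for our purpose, and we do not claim that it is optimal.

**Proposition 8 (Directed versus undirected)** *Let $n^{2/5}\log n\le k=o(\sqrt n)$. Compare the uniform density with $p\propto e^x$ on $[0,1]$. The total variation distance between the laws of the directed graphs tends to $1$. For the symmetric graph and for the mutual graph it tends to $0$.*

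*Proof.* The last statement is Theorem 4.

Let $\mathrm{Net}$ be the number of arrows pointing right minus the number pointing left. The mutual graph is connected with probability tending to one. It then determines the order up to reversal and twins, and its twins are joined in both directions. So $|\mathrm{Net}|$ is a function of the directed graph.

By (1), vertex $i$ has $i-1-\#\{1\le j\le n-h:m_j<x_i\}$ out-neighbors on its left. Summing over $i$ gives
$$\mathrm{Net}(x)=\sum_{j=1}^{n-h}B_j,\qquad B_j=\sum_{j<i<j+h}\mathrm{sign}(x_i-m_j).$$

*Uniform density.* By scale invariance we may take $x_i=S_i$. Write $B_j=B_j'+B_j''$, where
$$B_j'=S_{j+\lfloor h/2\rfloor}+S_{j+\lceil h/2\rceil}-S_j-S_{j+h}.$$
Both terms are centered. In $\sum_jB_j'$, all exponentials cancel except at most $h$ at each end, and their coefficients are at most $h$ in absolute value. So this sum has variance $O(k^3)$.

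By Bernstein's inequality, with probability at least $1-n^{-4}$,
$$|S_a-S_b-(a-b)|\le C\big(\sqrt{|a-b|\log n}+\log n\big)\qquad\text{for all }a,b\le n.$$
On this event, the index at which $S$ passes $m_j$ is within $C\sqrt{h\log n}$ of $j+h/2$. A second use of the same bound gives $|B_j''|\le Ch^{1/4}(\log n)^{3/4}$. Since $\mathbb E(B_j'')^4\le Ch^4$, it follows that $\mathbb E(B_j'')^2\le Ch^{1/2}(\log n)^{3/2}$.

The sequence $(B_j'')$ is $h$-dependent. So its sum has variance $O(nk^{3/2}(\log n)^{3/2})=o(k^4)$. Therefore $\mathrm{Net}(U)=o_P(k^2)$.

*Density $p\propto e^x$.* Here $x_i=Q(U_i)$ with $Q(u)=\log(1+(e-1)u)$. By strong concavity,
$$Q^{-1}\Big(\frac{Q(a)+Q(b)}2\Big)\le\frac{a+b}2-c(b-a)^2.$$
With probability tending to one, $U_{j+h}-U_j\ge r/2$ for all $j$. Then $B_j(x)\ge B_j(U)+2C_j$, where $C_j$ counts the $U_i$ whose relative position in $[U_j,U_{j+h}]$ lies in $(\frac12-\frac{cr}2,\frac12)$.

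The $C_j$ are $\mathrm{Bin}(k,cr/2)$ and $h$-dependent. Their sum has mean of order $k^2$ and variance $O(k^3)$. So $\mathrm{Net}(x)\ge c'k^2$ for some $c'>0$, with probability tending to one. Thresholding $|\mathrm{Net}|$ therefore distinguishes the two densities. ∎

In this range of $k$, any procedure that orients the undirected graph has asymptotically the same output law under both densities. The true directed graphs have asymptotically singular laws. So no orientation procedure can restore the information about the density.

## 7 Conclusions

On the line, the method of von Luxburg and Alamgir was designed for directed graphs with $k$ above $n^{2/3}$. We have shown that $k\gg\sqrt n$ is enough even without directions, for positive $C^1$ densities and $k=o(n)$. We have also shown that no method can do better on the symmetric or the mutual graph. For $k=o(\sqrt n)$, which includes the common choice $k\approx\log n$, these graphs have asymptotically the same law for all densities with a Lipschitz logarithm.

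Our results do not determine the threshold for directed graphs. They also make no claim in dimension two or higher, where the description (1) of the graph by midpoints is not available.
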